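# ASYMPTOTICALLY BEST BROWNIAN BRIDGE APPROXIMATION OF EMPIRICAL PROCESSES IN p-VARIATION NORM

Claude

*Autonomous unpublished manuscript*

Consider the empirical distribution function $F_n$ of $n$ independent observations from a distribution function $F$ whose continuous part has mass $q$. For $2<p<\infty$ it is proved that the infimum of $E\|n^{1/2}(F_n-F)-B_n\circ F\|_{[p]}$ over all couplings with a Brownian bridge $B_n$ equals $(q^{1/p}\kappa_p+o(1))n^{(2-p)/(2p)}$. The same constant is an almost sure asymptotic lower bound for every sequence of couplings. Thus the upper and lower bounds of Huang and Dudley are replaced, in the limit, by an equality. The constant $\kappa_p$ is defined by a coupling problem for the Poisson process. It has order $p$ as $p\to\infty$ and order $(\log(1/(p-2)))^{1/2}$ as $p\downarrow2$.

For fixed $n$ and $2<p\le\infty$, an exponential inequality with absolute constants is also given, in which $n$ is replaced by the expected number of distinct observations. The resulting bound on the mean has the right order uniformly in $n$ and $p$ if $F$ is continuous. For $p\ge3$ it has the right order uniformly over all $F$ having no atom larger than $1-1/n$.

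*Key words and phrases.* Brownian bridge, strong approximation, $p$-variation, optimal coupling.

## 1. Introduction.

Let $X_1,\dots,X_n$ be i.i.d. with d.f. (distribution function) $F$ and empirical d.f. $F_n$. A *coupling* will mean a joint distribution of this sample and a Brownian bridge $B_n$. Its error, on the scale of counts, is
$$Z_n:=n(F_n-F)-\sqrt n\,B_n\circ F .$$
Throughout, $c$ and $C$ are positive absolute constants and $C_p$ depends only on $p$. Their values may change from line to line. Komlós, Major and Tusnády [11] gave a coupling with
$$P\big(\|Z_n\|_\infty>C(\log n+x)\big)\le Ce^{-x},\qquad x\ge0; \tag{1.1}$$
for proofs see [1] and [14].

For an interval $J$ with endpoints $u<v$, put $|J|:=v-u$ and $f(J):=f(v)-f(u)$. Let $v_p(f,A)$ be the supremum of $\sum_i|f(J_i)|^p$ over finite families of nonoverlapping intervals with endpoints in the set $A$. Put $\|f\|_{(p),A}:=v_p(f,A)^{1/p}$, which for $p=\infty$ means the oscillation of $f$ on $A$. We omit $A$ when it is the whole domain. Let $\|f\|_{[p]}:=\|f\|_{(p)}+\|f\|_\infty$ and
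$$\Delta_n(p,F):=\inf E\|Z_n\|_{[p]},$$
the infimum being over all couplings.

Dudley [5] proved the central limit theorem for empirical processes in these norms when $p>2$. Qian [16] found the growth rates for $p\le2$. For $2<p<\infty$, Huang and Dudley [9] showed that the construction of [11] satisfies
$$\big\|\,\|Z_n\|_{[p]}\big\|_{g_p}\le A(p)n^{1/p} \tag{1.2}$$
for some $A(p)<\infty$. The outer norm is the Orlicz norm of the function $g_p(y)$ equal to $(ey/p)^p$ for $y<p$ and to $e^y$ otherwise. They also observed that for continuous $F$ the jumps of $F_n$ force $\|Z_n\|_{(p)}\ge n^{1/p}$. So in that case $n^{-1/p}\Delta_n(p,F)$ lies between 1 and an unspecified function of $p$.

We know of no later sharpening of these bounds. For other norms, Coutin and Decreusefond [3] give rates for random walks in fractional Sobolev spaces. Huang, Lin, Wang and Pang [8] use positivity and skewness to get lower bounds over smoothness classes. They also show that $\liminf\|Z_n\|_\infty/\log n\ge1/4$ a.s. in the uniform case, without a matching coupling.

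Let $\Pi$ be a Poisson process of rate 1, $\tilde\Pi(t):=\Pi(t)-t$, and $W$ a standard Brownian motion. Define
$$a(T):=\inf Ev_p(\tilde\Pi-W,[0,T]),\qquad \kappa_p:=\sup_{T>0}\big(a(T)/T\big)^{1/p},$$
with the infimum over all joint laws of $\Pi$ and $W$. This is a cost per unit time, modeled on Ornstein's $\bar d$ distance (see [7]). Counting jumps gives $\kappa_p\ge1$. Put
$$\lambda_p:=\Big(\log\frac{ep}{p-2}\Big)^{1/2},\qquad\lambda_\infty:=1 .$$
The main result is the following.

**THEOREM 1.** *Let $2<p<\infty$. Then*
$$c(p+\lambda_p)\le\kappa_p\le C(p+\lambda_p). \tag{1.3}$$
*If $F$ is any d.f. and $q$ is the mass of its continuous part, then*
$$\lim_{n\to\infty}n^{-1/p}\Delta_n(p,F)=q^{1/p}\kappa_p . \tag{1.4}$$
*Moreover, every sequence of couplings defined on one probability space satisfies*
$$\liminf_{n\to\infty}n^{-1/p}\|Z_n\|_{(p)}\ge q^{1/p}\kappa_p\qquad a.s. \tag{1.5}$$

It follows that $n^{-1/p}\|Z_n\|_{[p]}\to q^{1/p}\kappa_p$ in $L^1$ for any couplings with $E\|Z_n\|_{[p]}=\Delta_n(p,F)+o(n^{1/p})$. The proof does not give such couplings explicitly, nor a closed form for $\kappa_p$.

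Theorem 1 rests on bounds for fixed $n$. Let $d_n\in[1,n]$ be the expected number of distinct values among $X_1,\dots,X_n$, and put $m_{n,p}:=\min(p,\log(ed_n))$.

**THEOREM 2.** *For every $F$ and $n$ there is a coupling such that for all $2<p\le\infty$ and $x\ge0$,*
$$P\Big(\|Z_n\|_{[p]}>C\big[d_n^{1/p}(m_{n,p}+\lambda_p)+x\big]\Big)\le3e^{-x}. \tag{1.6}$$
*If $F$ has no atom of mass greater than $1-1/n$, then for all such $p$,*
$$\Delta_n(p,F)\ge c\,d_n^{1/p}m_{n,p}. \tag{1.7}$$
*If $F$ is continuous, so that $d_n=n$, then*
$$\Delta_n(p,F)\ge c\,n^{1/p}(m_{n,p}+\lambda_p). \tag{1.8}$$

The tail bound furnished by (1.2) has $xA(p)n^{1/p}$ where (1.6) has $Cx$. Since $\|1\|_{g_p}=e/p$ and $g_p(y)\le e^y$, (1.6) implies (1.2) with $A(p)=C\lambda_p$. For $p=\infty$ it gives (1.1) with $\log(ed_n)$ in place of $\log n$.

Let $U$ be the uniform d.f. on $[0,1]$ and $U_n$ its empirical d.f. After enlarging the probability space, any coupling can be written with $F_n=U_n\circ F$. Then
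$$Z_n=Z\circ F,\qquad Z:=n(U_n-U)-\sqrt n\,B_n .$$
Let $R$ be the closure of the range of $F$. It contains 0 and 1 and has Lebesgue measure $q$. The components of $[0,1]\setminus R$, called *gaps*, have the masses of the atoms as their lengths. Only countably many points of $R$ lie outside the range of $F$, and a.s. $Z$ is continuous at all of them. Hence
$$\|Z_n\|_{(p)}=\|Z\|_{(p),R},\qquad \|Z_n\|_{[p]}\le2\|Z\|_{(p),R}\qquad\text{a.s.} \tag{1.9}$$

Section 2 contains two preliminary lemmas. Section 3 proves (1.6), and Section 4 proves (1.7) and (1.8). The almost sure bound (1.5) is proved in Section 5, and Section 6 shows that its constant is attained.

## 2. Binomial quantiles and Brownian p-variation.

Let $X$ have the binomial law $b(N,\theta)$, where $0<\theta<1$, and put $\sigma^2:=N\theta(1-\theta)$. With $\Phi$ the standard normal d.f., set
$$Q(y)=Q(y|N,\theta):=\min\{k:P(X\le k)\ge\Phi(y)\},$$
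$$K(x)=K(x|N,\theta):=x\log\frac{x}{N\theta}+(N-x)\log\frac{N-x}{N(1-\theta)},\qquad0\le x\le N .$$
Both are 0 if $N=0$. Part (a) below is a version of Tusnády's inequality (cf. [1]) for arbitrary $\theta$.

**LEMMA 1.** *For all real $y$ and all $t>0$:*

(a) $|Q(y)-N\theta-\sigma y|\le1+y^2$;

(b) $K(Q(y))\le2+y^2$;

(c) *if $\theta\le1/4$, then $Q(-t)-N\theta+\sigma t\ge\min(\sigma t,t^2)/96-1$.*

PROOF. Assume $N\ge1$ and let $r(x):=\operatorname{sgn}(x-N\theta)\sqrt{2K(x)}$. Zubkov and Serov [19] proved that
$$P(X<j)\le\Phi(r(j))\le P(X\le j)$$
for integers $0<j<N$. The cases $j=0,N$ follow from $\Phi(-u)\le e^{-u^2/2}$, $u\ge0$. Let $x(y)$ be the inverse of the increasing function $r$, extended by the values 0 and $N$ outside the range of $r$. The displayed inequalities give $|Q(y)-x(y)|\le1$.

We have $K''=1/V$, where $V(x):=x(N-x)/N$ satisfies $V(N\theta)=\sigma^2$ and $|V'|\le1$. Put $u:=x(y)-N\theta$. If $y$ is in the range of $r$, Taylor's formula gives $u=sy$, where $s>0$ and $s^2$ is a value of $V$ between $N\theta$ and $x(y)$. Then $|s-\sigma|\le|u|/s=|y|$, so $|u-\sigma y|\le y^2$. If $y>r(N)$, then
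$$y^2\ge2N\log(1/\theta)\ge N(1-\theta)=u\ge\sigma^2,$$
so $u$ and $\sigma y$ both lie in $[0,y^2]$. The case $y<r(0)$ is symmetric. This proves (a).

The definition of $Q$ and Chernoff's bound give $e^{-K(Q(y))}\ge\Phi(-|y|)\ge\Phi'(|y|+1)$. This implies (b).

For (c), let $u:=N\theta-x(-t)$. Since $V'\ge1/2$ on $[0,N\theta]$, we have $K''(N\theta-s)\ge\sigma^{-2}+s/(2\sigma^4)$ for $0\le s<N\theta$. Integrating twice and using $2K(x(-t))\le t^2$, we get
$$\sigma^2t^2-u^2\ge u^3/(6\sigma^2).$$
If $u\ge\sigma t/2$, this gives $\sigma t-u\ge t^2/96$. Otherwise $\sigma t-u\ge\sigma t/2$. □

We use Gaussian concentration in the following form ([12], Section 7.1). Let $Y$ be an a.s. finite supremum of countably many centered, jointly Gaussian variables, each with variance at most 1. Then
$$P\big(\pm(Y-EY)>x\big)\le e^{-x^2/2},\qquad x\ge0. \tag{2.1}$$
This applies to $\|W\|_{(p),[0,1]}$ for $p>2$. Indeed, that seminorm is the supremum of the sums $\sum b_iW(J_i)$ with $\sum|b_i|^{p/(p-1)}\le1$, and for these $\sum b_i^2\le1$.

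**LEMMA 2.** *For $W$ on $[0,1]$ and $2<p<\infty$,*
$$c\lambda_p\le E\|W\|_{(p)}\le\big(Ev_p(W)\big)^{1/p}\le C(\sqrt p+\lambda_p).$$

PROOF. Let $\psi(x):=x^2/\log\log(e^e+1/x)$. Taylor [18] proved that $\sup\sum\psi(|W(J_i)|)<\infty$ a.s., the supremum being over partitions. Choose an absolute $M\ge1$ such that, with probability at least $1/2$, both this supremum and the oscillation of $W$ are at most $M$. If $\delta:=p-2\le1$ and $0<x\le M$, then
$$x^p/\psi(x)\le x^\delta\big[\log(1/\delta)+(e^e+1/x)^\delta\big]\le C\lambda_p^2 .$$
So $\|W\|_{(p)}\le C\lambda_p$ with probability at least $1/2$. This remains true for $p>3$, since the seminorm decreases in $p$. Now (2.1) gives the upper bound.

By Theorem 2 of Lewko and Lewko [13], $v_2(W,\{0,1/N,\dots,1\})/(2\log\log N)\to1$ in probability. For $p$ near 2 take $N:=\lceil e^{1/(p-2)}\rceil$. Then $N^{1/2-1/p}\le2$, so by Hölder's inequality $\|W\|_{(p)}$ is at least half the square root of that 2-variation. This gives the lower bound near 2. For the remaining $p$, use $\|W\|_{(p)}\ge|W(1)|$. □

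## 3. A construction adapted to F.

We use successive quantile transforms as in [11], and a Haar expansion of the error as in [1] and [17]. Intervals will be divided according to the number of cells they contain, so the two parts may have very different lengths.

**LEMMA 3.** *Let $S=\{0=s_0<\dots<s_m=1\}$. There are a coupling of $U_n$ and $B_n$ and a variable $\xi\ge0$ with $Ee^\xi\le2$ such that, for all nonoverlapping intervals $J_1,\dots,J_k$ with endpoints in $S$,*
$$\sum_{i=1}^k|Z(J_i)|\le C\big(k\log(em/k)+\xi\big). \tag{3.1}$$

PROOF. Call the intervals $(s_{i-1},s_i]$ cells. Starting from $(0,1]$, split each interval $I$ made up of $l\ge2$ cells into the union $I'$ of its first $\lceil l/2\rceil$ cells and the remainder $I''$. Call the intervals which get split *nodes*. They form $\lceil\log_2m\rceil$ generations, with at most $2^j$ nodes in generation $j\ge0$. For a node $I$ put
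$$\theta_I:=\frac{|I'|}{|I|},\qquad b_I:=\sqrt{\theta_I(1-\theta_I)|I|},\qquad h_I:=b_I\Big(\frac{1_{I'}}{|I'|}-\frac{1_{I''}}{|I''|}\Big).$$
The $h_I$ are orthonormal with integral 0, so the variables $Y_I:=\int h_I\,dB_n$ are i.i.d. $N(0,1)$. Define counts by
$$N_{(0,1]}:=n,\qquad N_{I'}:=Q(Y_I|N_I,\theta_I),\qquad N_{I''}:=N_I-N_{I'} .$$
The cell counts are multinomial. Place the points independently and uniformly within their cells and list them in random order. The result is a uniform sample.

Let $\mathcal T$ be a *subtree*, that is, a set of nodes containing all ancestors of its members. Let $\mathcal P$ be the partition of $(0,1]$ produced by the splits in $\mathcal T$. We claim that for every outcome
$$\sum_{J\in\mathcal P}|Z(J)|\le C\sum_{I\in\mathcal T}(1+Y_I^2). \tag{3.2}$$

By Lemma 1(a),
$$\int h_I\,dZ=\frac{N_{I'}-\theta_IN_I}{b_I}-\sqrt n\,Y_I=\sqrt n\,w_IY_I+\frac{e_I}{b_I},$$
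where $w_I:=(N_I/(n|I|))^{1/2}-1$ and $|e_I|\le1+Y_I^2$. Since $Z(0)=Z(1)=0$, the function $\sum_{J\in\mathcal P}Z(J)1_J/|J|$ equals $\sum_{I\in\mathcal T}(\int h_I\,dZ)h_I$. Also $\int|h_I|=2b_I$. Hence
$$\sum_{J\in\mathcal P}|Z(J)|\le2\sum_{I\in\mathcal T}|e_I|+\sqrt n\int_0^1\Big|\sum_{I\in\mathcal T}w_IY_Ih_I\Big| . \tag{3.3}$$

Filter $(0,1]$, with Lebesgue measure, by the successive generations of splits in $\mathcal T$. Let $g$ equal $N_J/(n|J|)$ on each $J\in\mathcal P$. Put $u:=|g-1|$, and let $u^*$ be the maximum of the conditional expectations of $u$ in this filtration. Since $(\sqrt x-1)^2\le\min(|x-1|,|x-1|^2)$, we have $w_I^2\le\min(u^*,u^{*2})$ on $I$.

Davis's inequality [4] bounds the $L^1$ norm of a martingale starting at 0 by $C$ times that of its square function. By this and the Cauchy–Schwarz inequality, the last term of (3.3) is at most
$$C\Big(n\int\min(u^*,u^{*2})\Big)^{1/2}\Big(\sum_{I\in\mathcal T}Y_I^2\Big)^{1/2}.$$
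Doob's inequality gives $|\{u^*>t\}|\le(2/t)\int_{\{u>t/2\}}u$. Integrating against $2\min(t,1)\,dt$ yields
$$\int\min(u^*,u^{*2})\le8\int u\log(1+2u)\le C\int(g\log g-g+1)=C\int g\log g .$$
The middle inequality holds pointwise, because the ratio of the integrands is continuous for $g\ne1$ and has finite limits at $g=1$ and $g=\infty$. Finally, by telescoping and Lemma 1(b),
$$n\int g\log g=\sum_{I\in\mathcal T}K(N_{I'}|N_I,\theta_I)\le\sum_{I\in\mathcal T}(2+Y_I^2).$$
This proves (3.2).

Let $\xi:=\max_{\mathcal T}\sum_{I\in\mathcal T}(Y_I^2/4-3)$, the empty subtree being allowed. There are at most $4^l$ subtrees with $l$ nodes, so
$$Ee^\xi\le\sum_{l\ge0}(4\sqrt2\,e^{-3})^l\le2 .$$
Given $J_1,\dots,J_k$, let $\mathcal T$ consist of the nodes having an endpoint of some $J_i$ in their interior. Then each $J_i$ is a union of members of $\mathcal P$, and
$$\#\mathcal T\le\sum_{0\le j<\lceil\log_2m\rceil}\min(2^j,2k)\le Ck\log(em/k).$$
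As $\sum_{I\in\mathcal T}(1+Y_I^2)\le13\,\#\mathcal T+4\xi$, (3.1) follows from (3.2). □

Next we choose $S$. Let $\nu$ be the measure with density $n$ on $R$ and density $\min(n,1/|J|)$ on each gap $J$. Since
$$d_n=nq+\sum_{\text{gaps }J}\big(1-(1-|J|)^n\big),$$
the total mass of $\nu$ lies between $d_n$ and $2d_n$. Put $s_0:=0$. While $s_i<1$, let $s_{i+1}$ be the largest $s\in R$ with $\nu[s_i,s]\le1$. No gap has $\nu$-measure above 1, so $s_{i+1}>s_i$. Any two consecutive cells have total $\nu$-measure above 1. Thus the number $m$ of cells is finite, and
$$d_n\le m\le5d_n,\qquad s_{i+2}-s_i>1/n . \tag{3.4}$$
A cell either has length at most $1/n$, in which case we call it *short*, or has a gap as its interior.

PROOF OF (1.6). Use Lemma 3 with this $S$, and first let $p<\infty$. By (3.1), the $k$th largest absolute increment of $Z$ in a partition with points in $S$ is at most $C(\log(em/k)+\xi/k)$. Also
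$$\sum_{k\le m}\log^p(em/k)\le m\int_0^1\log^p(e/t)\,dt\le m(Cp)^p .$$
Therefore
$$\|Z\|_{(p),S}\le C(pm^{1/p}+\xi). \tag{3.5}$$

Let $A$ run over the closures of the short cells, and put $\Gamma:=\sqrt n\,(\sum_Av_p(B_n,A))^{1/p}$. Since $U_n$ and $U$ are monotone,
$$\|Z\|_{(p),A}\le N_A+1+\sqrt n\|B_n\|_{(p),A}\le|Z(A)|+2+2\sqrt n\|B_n\|_{(p),A}.$$
An interval with endpoints in $R$ either lies in a short cell or can be cut at the first and last points of $S$ that it contains. Each nondegenerate end piece then lies in a short cell. Minkowski's inequality gives
$$\|Z\|_{(p),R}\le\|Z\|_{(p),S}+2\Big(\sum_Av_p(Z,A)\Big)^{1/p}\le3\|Z\|_{(p),S}+4m^{1/p}+4\Gamma . \tag{3.6}$$

Write $B_n=W-W(1)U$, so that $B_n=E(W|B_n)$. Jensen's inequality, scaling and Lemma 2 give $E\Gamma\le Cm^{1/p}(\sqrt p+\lambda_p)$. Because $n|A|\le1$, (2.1) applies to $\Gamma$. So, outside an event of probability $3e^{-x}$, we have $\xi\le x$ and $\Gamma\le E\Gamma+1+x$. Then (1.9) and (3.4)–(3.6) give
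$$\|Z_n\|_{[p]}\le C\big[d_n^{1/p}(p+\lambda_p)+x\big].$$
This is (1.6) for $p\le p_0:=\max(3,\log(ed_n))$. For $p_0<p\le\infty$, use $\|Z_n\|_{[p]}\le\|Z_n\|_{[p_0]}$ and $d_n^{1/p_0}\le e$. □

## 4. Lower bounds for fixed n.

In this section the coupling is arbitrary, and $S$ and $m$ are as in (3.4). For $k$ nonoverlapping intervals with endpoints in $R$, Hölder's inequality gives
$$\sum_{i=1}^k|Z(J_i)|\le k^{1-1/p}\|Z\|_{(p),R}. \tag{4.1}$$

PROOF OF (1.7). We first show that
$$E\|Z\|_{(p),R}\ge cm^{1/p}. \tag{4.2}$$
The variable $|Z(J)|$ is at least the distance of the normal variable $n|J|+\sqrt nB_n(J)$ from the integers. Hence $E|Z(J)|\ge c$ whenever $n|J|(1-|J|)\ge3/16$.

If $m\ge4$, join the cells in pairs and discard any pair longer than $1/2$. This leaves at least $m/5$ such intervals, and (4.1) gives (4.2). If $m\le3$, one such interval suffices. When $R$ has a point $t\in[1/4,3/4]$, take $[0,t]$. Otherwise a gap $(u,v)$ contains $[1/4,3/4]$. By the hypothesis on atoms, one of $[0,u]$ and $[v,1]$ then has length between $1/(2n)$ and $1/4$. So (4.2) holds in all cases.

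Define $y\ge0$ by $y^2=\frac12\min(p,\log m)$. In view of (4.2), we may assume that $y$ exceeds a large absolute constant. Join the cells in consecutive groups of $2\lceil2y^6\rceil$. Discard any incomplete group and any group longer than $1/4$. By (3.4) this leaves intervals $J_1,\dots,J_M$ with
$$M\ge m/(12y^6),\qquad\sigma_i^2:=n|J_i|(1-|J_i|)\ge y^6 .$$
Put $\rho:=\Phi(-y)$ and $k:=\lceil2M\rho\rceil$. Since $m\ge e^{2y^2}$ and $y$ is large,
$$M\rho^3\ge1,\qquad me^{-y^2}\le k\le3M\rho\le M . \tag{4.3}$$

Let $\beta_i:=n(U_n-U)(J_i)$ and $\gamma_i:=\sqrt nB_n(J_i)$. For $x\in\mathbb R^M$ put $f(x):=\sum_i(-x_i-y\sigma_i)^+$, and let $f_k(x)$ be the sum of the $k$ largest of these terms. By (4.1),
$$Ef_k(\gamma)-Ef_k(\beta)\le k^{1-1/p}E\|Z\|_{(p),R}. \tag{4.4}$$
The left side does not depend on the coupling. We estimate it with the help of two special ones.

For the $i$th term of $f$, take $\gamma_i=\sigma_iY$ and $\beta_i=Q(Y|n,|J_i|)-n|J_i|$, with $Y$ standard normal. If $Y\le-y$, Lemma 1(c) gives $\beta_i\ge\gamma_i+y^2/100$. If $Y>-y$, the $i$th terms of $f(\gamma)$ and $f(\beta)$ both vanish, because $Q$ is nondecreasing. The difference of these terms is thus always nonnegative. It is at least $y^2/100$ when $Y\le-y-1/y$, since $\sigma_i\ge y^3$. As $\Phi(-y-1/y)\ge\rho/3$ for large $y$, we obtain
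$$Ef(\gamma)-Ef(\beta)\ge M\rho y^2/300 . \tag{4.5}$$

Next let $f^*:=f-f_k$. This function is nonnegative and 1-Lipschitz for the $\ell^1$ norm. Also $f^*(\gamma)=0$ unless $M':=\#\{i:\gamma_i<-y\sigma_i\}$ exceeds $k$. The $\gamma_i$ are negatively correlated, so by Slepian's inequality the events counted by $M'$ are too. Thus $\operatorname{Var}M'\le EM'=M\rho$, and
$$P(M'>k)\le1/(M\rho)\le\rho^2 .$$
Apply Lemma 3 to the set formed by 0, 1 and the endpoints of the $J_i$. In that coupling $\sum_i|\beta_i-\gamma_i|$ has $L^2$ norm at most $CM$. Consequently
$$Ef^*(\gamma)-Ef^*(\beta)\le E\Big(1_{\{M'>k\}}\sum_i|\beta_i-\gamma_i|\Big)\le CM\rho .$$

Subtracting this from (4.5) shows that the left side of (4.4) is at least $cky^2$. By (4.3),
$$E\|Z\|_{(p),R}\ge cy^2m^{1/p}e^{-y^2/p}.$$
Since $y^2/p\le1/2$ and $m\ge d_n$, (1.7) follows. □

PROOF OF (1.8). By (1.7) we need only consider $p\le3$. The cells are now the $n$ intervals $A$ of length $1/n$. With $N_A$ their counts and $\Gamma$ as in Section 3,
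$$\|Z\|_{(p)}\ge\Gamma-\Big(\sum_A(N_A+1)^p\Big)^{1/p}.$$
The last term has mean at most $Cn^{1/p}$. By Hölder's inequality and scaling, $E\Gamma\ge n^{1/p}(E\|W\|_{(p)}-1)$. Lemma 2 then gives $\Delta_n(p,F)\ge n^{1/p}(c\lambda_p-C)$. Together with (1.7), this proves (1.8). □

## 5. An almost sure lower bound.

From now on $p\in(2,\infty)$ is fixed.

PROOF OF (1.5). Assume $q>0$ and fix $T>0$. Consider the blocks $[(i-1)T/n,iT/n]$ for $1\le i\le n/T$. By Lebesgue's differentiation theorem we can select $k_n\ge(q-o(1))n/T$ of them in which the proportion occupied by $R$ tends uniformly to 1. Rescale each selected block to $[0,T]$. Let $x_{n,i}$ and $w_{n,i}$ be the increments of $n(U_n-U)$ and $\sqrt nB_n$ from its left endpoint, and let $R_{n,i}\subset[0,T]$ be the image of its intersection with $R$.

We claim that a.s. the empirical measures of the $x_{n,i}$ and of the $w_{n,i}$ converge weakly to the laws of $\tilde\Pi$ in the Skorokhod space $D[0,T]$ and of $W$ in $C[0,T]$. It suffices to check one bounded, uniformly continuous test function $\varphi$ at a time.

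The common law of the $x_{n,i}$ tends to that of $\tilde\Pi$ in total variation. Moving one observation changes $k_n^{-1}\sum_i\varphi(x_{n,i})$ by at most $4\|\varphi\|_\infty/k_n$. By the bounded differences inequality [15], any fixed deviation from the mean has probability exponentially small in $n$. So the Borel–Cantelli lemma applies.

For the $w_{n,i}$, take one standard normal $Y$ independent of everything else. Then $B_n+YU$ is a Brownian motion. Its rescaled blocks are i.i.d. and differ from the $w_{n,i}$ by at most $T|Y|/\sqrt n$. The same inequality applies to them, which proves the claim.

Fix an outcome for which both convergences hold. The empirical measures of the pairs $(x_{n,i},w_{n,i})$ are tight, and any limit is a joint law of $\tilde\Pi$ and $W$. Along a convergent subsequence, Skorokhod's representation gives random indices $i_n$ such that $f_n:=x_{n,i_n}-w_{n,i_n}$ converges a.s. in $D[0,T]$ to $f:=\tilde\Pi-W$.

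The limit is right-continuous, and a.s. continuous at $T$, so $v_p(f)$ can be computed from its continuity points. At such a point $t$ we have $f_n(t_n)\to f(t)$ whenever $t_n\to t$, and we can choose $t_n\in R_{n,i_n}$. Hence $\liminf v_p(f_n,R_{n,i_n})\ge v_p(f)$. By Fatou's lemma,
$$\liminf_{n\to\infty}k_n^{-1}\sum_iv_p(x_{n,i}-w_{n,i},R_{n,i})\ge a(T).$$
The sum is at most $v_p(Z,R)$. So $\liminf n^{-1}v_p(Z,R)\ge qa(T)/T$ a.s. Now let $T$ run through a sequence along which $a(T)/T\to\kappa_p^p$. □

The argument did not assume that $\kappa_p$ is finite. With $F=U$, Fatou's lemma and (1.6) now give the upper bound in (1.3).

The same proof applies to Poisson processes and Brownian motions, whose blocks are exactly i.i.d. Thus for any $b>0$ and any couplings $(\Pi^{(n)},W^{(n)})$,
$$\liminf_{n\to\infty}\ (bn)^{-1}v_p\big(\tilde\Pi^{(n)}-W^{(n)},[0,bn]\big)\ge\kappa_p^p\qquad\text{a.s.} \tag{5.1}$$

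## 6. Attaining the constant.

Write $\kappa:=\kappa_p$. The main task is to prove
$$\limsup_{n\to\infty}n^{-1/p}\Delta_n(p,U)\le\kappa . \tag{6.1}$$
A nearly optimal Poisson coupling on $[0,n]$ may have errors of order $n^{1/p}$ over long intervals. Simply tying down both processes could therefore increase the constant. We will instead remove the coarse part of the error gradually, over many scales. A duality argument will show that this removal has negligible cost.

All paths in this section are defined on $[0,1]$ and vanish at 0. Put $\alpha_n:=\sqrt n(U_n-U)$ and $f^\circ:=f-f(1)U$. Let $P_rf$ be the linear interpolation of $f$ at the multiples of $2^{-r}$. Let $\mathcal E$ be the closure, for $\|\cdot\|_{(p)}$, of the set of all such polygonal functions. This is a separable Banach space, and by Lemma 9 of [9] it contains almost all Brownian paths.

**LEMMA 4.** *There are functionals $G_n$, each depending on finitely many coordinates, with $G_n(0)=0$,*
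$$|G_n(f)-G_n(g)|\le\|(f-g)^\circ\|_{[p]}\le4\|f-g\|_{(p)}, \tag{6.2}$$
*and $n^{-1/2}\Delta_n(p,U)\le EG_n(\alpha_n)-EG_n(B_n)+1/n$.*

PROOF. Let $\Delta_{n,r}$ be the optimal cost when the norm is computed only on the multiples of $2^{-r}$. Take couplings attaining these costs, and regard them as joint laws of the values at all dyadic rationals. Their marginals are fixed, so they have a weak limit point in the product topology. By lower semicontinuity, monotone convergence and right-continuity of paths, the limit has full cost at most $\sup_r\Delta_{n,r}$. Thus $\Delta_n(p,U)=\sup_r\Delta_{n,r}$.

By the Kantorovich–Rubinstein theorem ([6], Theorem 11.8.2), $n^{-1/2}\Delta_{n,r}$ is the supremum of $EG(\alpha_n)-EG(B_n)$ over functions $G$ that are 1-Lipschitz for the norm on the grid. Choose a large $r$ and a nearly optimal $G$, and set $G_n(f):=G(f^\circ)-G(0)$. □

Fix $0<\varepsilon<1$ and put $T:=(1-\varepsilon)n$. Choose couplings with $Ev_p(\tilde\Pi^{(n)}-W^{(n)},[0,T])\le\kappa^pT+1$. For $0\le t\le1$ set
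$$A_n(t):=n^{-1/2}\tilde\Pi^{(n)}(Tt),\qquad V_n(t):=n^{-1/2}W^{(n)}(Tt),$$
$$\eta_n:=T^{1/p}n^{-1/2},\qquad\zeta_n:=(A_n-V_n)/\eta_n .$$
Then $Ev_p(\zeta_n)\le\kappa^p+1/T$. In particular, the variables $\|\zeta_n\|_{(p)}$ are uniformly integrable. Define smoothed functionals by
$$H_n(f):=EG_n(f+\sqrt\varepsilon\,W).$$

**LEMMA 5.** *As $n\to\infty$ with $\varepsilon$ fixed,*
$$\Delta_n(p,U)\le\sqrt n\,E\big[H_n(A_n)-H_n(V_n)\big]+C_p(\varepsilon n)^{1/p}+o(n^{1/p}).$$

PROOF. By (6.2), $G_n(f)$ depends only on $f^\circ$. Since $V_n$ is a Brownian motion with variance parameter $1-\varepsilon$, we have $EH_n(V_n)=EG_n(B_n)$. Let $N:=\Pi^{(n)}(T)$. Given $N=j$, the process $\sqrt nA_n^\circ$ has the law of $\sqrt j\,\alpha_j$. So
$$E(H_n(A_n)\mid N=j)=EG_n\big(\sqrt{j/n}\,\alpha_j+\sqrt\varepsilon\,B'\big),$$
where $B'$ is an independent bridge and $\alpha_0:=0$.

For $j\le n$, write $\sqrt n\,\alpha_n=\sqrt j\,\alpha_j+\sqrt{n-j}\,\alpha'_{n-j}$ with independent summands. Couple $\alpha'_{n-j}$ with $B'$ by Theorem 2, independently of $\alpha_j$. This gives
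$$\sqrt n\,\big[EG_n(\alpha_n)-E(H_n(A_n)\mid N=j)\big]\le C_p(n-j)^{1/p}+C_p\big|\sqrt{n-j}-\sqrt{\varepsilon n}\big| .$$
The last absolute value is at most $|j-T|/\sqrt{\varepsilon n}$. For $j>n$ the left side is at most $C_p\sqrt j$, because $\sup_jE\|\alpha_j\|_{[p]}<\infty$ by Theorem 2 and Lemma 2.

Now average over $j$, using Jensen's inequality, $E|N-T|\le\sqrt n$ and $E(\sqrt N\,1_{\{N>n\}})\to0$. Lemma 4 completes the proof. □

The lower bound (5.1) forces the cost of a nearly optimal coupling to be spread evenly over time.

**LEMMA 6.** *Let $\delta_n:=\sup_I(v_p(\zeta_n,I)-\kappa^p|I|)^+$, over closed intervals $I\subset[0,1]$. Then $\delta_n\to0$ in probability.*

PROOF. Put $\epsilon_n(I):=v_p(\zeta_n,I)-\kappa^p|I|$. For fixed $I$, (5.1) and bounded convergence give $E\epsilon_n(I)^-\to0$. Divide $[0,1]$ into $I$ and at most two other intervals. By superadditivity of $v_p$, the corresponding values of $E\epsilon_n$ have sum at most $1/T$. Hence $E|\epsilon_n(I)|\to0$.

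For any $k$, $\delta_n$ is at most $2\kappa^p/k$ plus the maximum of $|\epsilon_n(I)|$ over intervals whose endpoints are multiples of $1/k$. The lemma follows. □

By Lemma 6 the $\zeta_n$ are tight in $D[0,1]$, with continuous limits. The $V_n$ have a fixed law on $\mathcal E$. The $G_n$ are equi-Lipschitz on the separable space $\mathcal E$ and vanish at 0.

Given any subsequence, we can therefore pass to a further one along which $G_n\to G$ pointwise on $\mathcal E$. By Skorokhod's representation we can also arrange that a.s.
$$V_n\to V\text{ in }\mathcal E,\qquad\|\zeta_n-\zeta\|_\infty\to0,\qquad\delta_n\to0,$$
without changing the joint law for any single $n$. We work along this subsequence until the proof of (6.1) is complete. The limit satisfies
$$|\zeta(J)|\le\kappa|J|^{1/p}\quad\text{for all intervals }J. \tag{6.3}$$

Put $H(f):=EG(f+\sqrt\varepsilon W)$. For polygonal $h$, the Cameron–Martin formula gives the directional derivative
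$$\partial_hH_n(f)=\varepsilon^{-1/2}E\Big[G_n(f+\sqrt\varepsilon\,W)\int_0^1h'\,dW\Big],$$
and similarly for $H$. These derivatives are linear in $h$ and, by (6.2), bounded by $4\|h\|_{(p)}$. For fixed $h$ they are Lipschitz in $f$, uniformly in $n$. Dominated convergence gives $\partial_hH_n\to\partial_hH$ pointwise on $\mathcal E$.

Suppose that $L$ is a finite linear combination of the $P_r$, and that $V'_n\to V'$ a.s. in $\mathcal E$. Then
$$\eta_n^{-1}E\big[H_n(V_n'+\eta_nL\zeta_n)-H_n(V_n')\big]\to E\,\partial_{L\zeta}H(V'). \tag{6.4}$$
To see this, write the difference quotient as $\int_0^1\partial_{L\zeta_n}H_n(V_n'+s\eta_nL\zeta_n)\,ds$. It converges a.s., because $\eta_n\to0$ and $L\zeta_n\to L\zeta$ in a fixed finite-dimensional space. It is bounded by a constant times $\|\zeta_n\|_{(p)}$, so the expectations converge. The same holds with $H$ in place of $H_n$.

**LEMMA 7.** *As $r\to\infty$, $E\,\partial_{P_r\zeta}H(V)\to0$.*

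PROOF. We use Ciesielski's [2] description of Hölder functions by their Schauder coefficients. Let $e_0:=U$. Let $e_1,e_2,\dots$ list, level by level for $j\ge0$, the triangle functions of height $2^{-j/p}$ on the dyadic intervals of length $2^{-j}$. Then $P_r\zeta=\sum_{i<2^r}z_ie_i$, and $|z_i|\le\kappa$ by (6.3).

In a finite sum $\sum\pm e_i$, level $j$ contributes at most $2^{-j/p}\min(2,2^{j+1}|J|)$ to the increment over $J$. The whole increment is therefore at most $C_p|J|^{1/p}$, so $\|\sum\pm e_i\|_{(p)}\le C_p$. It follows that the variables $\phi_i:=\partial_{e_i}H(V)$ satisfy
$$\sum_i|\phi_i|\le C_p . \tag{6.5}$$

Let $V''$ be a copy of $V$ independent of everything else, and define
$$H^{(r)}(f):=EH(P_rf+V''-P_rV'').$$
This is a Lipschitz function of the $2^r$ dyadic increments of $f$. Letting $N\to\infty$ in Lemma 1(a) shows that any centered Poisson variable can be coupled, at mean distance at most 2, with a centered normal variable of the same variance. Since $A_n$ and $V_n$ each have independent increments, for fixed $r$ we get
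$$EH^{(r)}(A_n)-EH^{(r)}(V_n)=O(n^{-1/2})=o(\eta_n).$$

Apply (6.4) to $H$, with $L=P_r$ and $V_n'=P_rV_n+V''-P_rV''$. Because $P_rV$ and $V-P_rV$ are independent, integrating out $V''$ in the limit gives
$$\sum_{i<2^r}E\big[z_i\,E(\phi_i\mid P_rV)\big]=0 .$$
Consequently
$$|E\,\partial_{P_r\zeta}H(V)|=\Big|\sum_{i<2^r}Ez_i\phi_i\Big|\le\kappa\sum_{i=0}^\infty E\big|\phi_i-E(\phi_i\mid P_rV)\big| .$$
Each term tends to 0 by martingale convergence and is at most $2E|\phi_i|$. By (6.5) the sum tends to 0. □

Subtracting a single interpolation $P_r\zeta$ can increase the constant in (6.3). Averages of interpolations do much better. Operators $L$ for which $\mathrm{Id}-L$ is nearly a contraction are familiar from the theory of $M$-ideals in Hölder spaces; see Kalton [10].

**LEMMA 8.** *Let $L_k:=k^{-1}\sum_{r=1}^kP_r$. Then*
$$\limsup_nE\|\zeta_n-L_k\zeta_n\|_{[p]}\le\kappa(1+C_p/k).$$

PROOF. By (6.3), $\|\zeta-P_r\zeta\|_\infty\le\kappa2^{-r/p}$, and $P_r\zeta$ has Lipschitz constant at most $\kappa2^{r(1-1/p)}$. Thus
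$$|(\zeta-P_r\zeta)(J)|\le\begin{cases}\kappa|J|^{1/p}+\kappa|J|\,2^{r(1-1/p)},&2^{-r}\ge|J|,\\ 2\kappa\,2^{-r/p},&2^{-r}<|J|.\end{cases}$$
Average over $r$ and sum the two geometric series. For $f:=\zeta-L_k\zeta$ and $\kappa':=\kappa(1+C_p/k)>\kappa$ we get
$$|f(J)|\le\kappa'|J|^{1/p},\qquad\|f\|_\infty\le C_p\kappa/k .$$

Fix an outcome. The functions $f_n:=\zeta_n-L_k\zeta_n$ tend uniformly to $f$, and the $L_k\zeta_n$ have a common Lipschitz constant $\Lambda$. Choose $\tau>0$ with $\Lambda\tau^{1-1/p}\le\kappa'-\kappa$, and consider any partition of $[0,1]$.

At most $1/\tau$ of its intervals are longer than $\tau$. Each such $J$ has $|f_n(J)|\le\kappa'|J|^{1/p}+2\|f_n-f\|_\infty$. The other intervals form at most $1+1/\tau$ runs of consecutive intervals. If $I$ is the union of one run, Minkowski's inequality gives
$$\Big(\sum_{J\subset I}|f_n(J)|^p\Big)^{1/p}\le(\kappa^p|I|+\delta_n)^{1/p}+\Lambda\tau^{1-1/p}|I|^{1/p}\le\kappa'|I|^{1/p}+\delta_n^{1/p}.$$
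Take $p$th powers and add. The number of error terms is bounded independently of the partition and of $n$, so $v_p(f_n)\le\kappa'^p+o(1)$.

Hence $\limsup\|f_n\|_{[p]}\le\kappa'+C_p\kappa/k$ a.s. Uniform integrability gives the same bound for the expectations. □

PROOF OF (6.1). Since $\zeta_n-L_k\zeta_n$ vanishes at 1, (6.2) gives
$$H_n(A_n)-H_n(V_n)\le\eta_n\|\zeta_n-L_k\zeta_n\|_{[p]}+H_n(V_n+\eta_nL_k\zeta_n)-H_n(V_n).$$
By Lemma 8 and (6.4),
$$\limsup_n\eta_n^{-1}E\big[H_n(A_n)-H_n(V_n)\big]\le\kappa\Big(1+\frac{C_p}k\Big)+\frac1k\sum_{r=1}^kE\,\partial_{P_r\zeta}H(V).$$
By Lemma 7 the right side tends to $\kappa$ as $k\to\infty$. The initial subsequence was arbitrary, so the upper limit along the full sequence is at most $\kappa$.

Since $\sqrt n\,\eta_n\le n^{1/p}$, Lemma 5 yields
$$\limsup_n n^{-1/p}\Delta_n(p,U)\le\kappa+C_p\varepsilon^{1/p}.$$
Letting $\varepsilon\downarrow0$ proves (6.1). □

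END OF THE PROOF OF THEOREM 1. By (1.5) and Fatou's lemma, only the upper bound in (1.4) is needed. If $q=1$, it is (6.1). If $q=0$, then $d_n=o(n)$ by dominated convergence, and (1.6) applies.

For $0<q<1$, write $F=qF^c+(1-q)F^d$ with $F^c$ continuous and $F^d$ discrete. Let $Y$ be standard normal and $N:=Q(Y|n,q)$. Draw $N$ observations from $F^c$ and $n-N$ from $F^d$, and list them in random order. Then
$$n(F_n-F)=N(F^c_N-F^c)+(n-N)(F^d_{n-N}-F^d)+(N-nq)(F^c-F^d).$$
Given $Y$, couple the two subsamples independently with bridges $B^c$ and $B^d$, each to within 1 of the optimal cost. Then $Y$, $B^c$ and $B^d$ are independent. The centered Gaussian process
$$\sqrt q\,B^c\circ F^c+\sqrt{1-q}\,B^d\circ F^d+\sqrt{q(1-q)}\,Y(F^c-F^d)$$
has covariance $F(x)(1-F(x'))$ for $x\le x'$. On an enlarged space it therefore equals $B_n\circ F$ for a Brownian bridge $B_n$.

The variables $\sqrt N-\sqrt{nq}$ and $\sqrt{n-N}-\sqrt{n(1-q)}$ have second moments at most 1. By Lemma 1(a), $E|N-nq-\sqrt{nq(1-q)}\,Y|\le2$. Hence
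$$\Delta_n(p,F)\le E\Delta_N(p,F^c)+E\Delta_{n-N}(p,F^d)+C_p ,$$
where $\Delta_0:=0$. By the two cases already treated and Jensen's inequality, the right side is at most $(q^{1/p}\kappa+o(1))n^{1/p}$. This proves (1.4).

The upper bound in (1.3) was obtained in Section 5. The lower bound follows from (1.4) and (1.8) with $F=U$. □

## REFERENCES

[1] BRETAGNOLLE, J. and MASSART, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* **17** 239–256.

[2] CIESIELSKI, Z. (1960). On the isomorphisms of the spaces $H_\alpha$ and $m$. *Bull. Acad. Polon. Sci.* **8** 217–222.

[3] COUTIN, L. and DECREUSEFOND, L. (2019). Donsker's theorem in Wasserstein-1 distance. arXiv:1904.07045.

[4] DAVIS, B. (1970). On the integrability of the martingale square function. *Israel J. Math.* **8** 187–190.

[5] DUDLEY, R. M. (1992). Fréchet differentiability, $p$-variation and uniform Donsker classes. *Ann. Probab.* **20** 1968–1982.

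[6] DUDLEY, R. M. (2002). *Real Analysis and Probability*, 2nd ed. Cambridge Univ. Press.

[7] GRAY, R. M., NEUHOFF, D. L. and SHIELDS, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* **3** 315–328.

[8] HUANG, L., LIN, J., WANG, T. and PANG, L. (2026). The positivity barrier in empirical-to-Gaussian approximation. arXiv:2612.19842.

[9] HUANG, Y.-C. and DUDLEY, R. M. (2001). Speed of convergence of classical empirical processes in $p$-variation norm. *Ann. Probab.* **29** 1625–1636.

[10] KALTON, N. J. (2004). Spaces of Lipschitz and Hölder functions and their applications. *Collect. Math.* **55** 171–217.

[11] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV'-s, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[12] LEDOUX, M. (2001). *The Concentration of Measure Phenomenon*. Amer. Math. Soc., Providence, RI.

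[13] LEWKO, A. and LEWKO, M. (2011). An exact asymptotic for the square variation of partial sum processes. arXiv:1106.0783.

[14] MASON, D. M. and VAN ZWET, W. R. (1987). A refinement of the KMT inequality for the uniform empirical process. *Ann. Probab.* **15** 871–884.

[15] MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

[16] QIAN, J. (1998). The $p$-variation of partial sum processes and the empirical process. *Ann. Probab.* **26** 1370–1383.

[17] RIO, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98** 21–45.

[18] TAYLOR, S. J. (1972). Exact asymptotic estimates of Brownian path variation. *Duke Math. J.* **39** 219–241.

[19] ZUBKOV, A. M. and SEROV, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* **57** 539–544. arXiv:1207.3838.
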